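# A one-step proof of the performance bounds for discounted approximate value iteration with Borel spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the bounds of Vega-Amaya and López-Borbón for the approximate value iteration (AVI) algorithm with averagers. The optimal value function and the true value of the greedy policy satisfy the same one-step inequality relative to the computed iterates. Hence both lie in a ball around the last iterate, and the performance bound is the diameter of this ball. The argument covers both versions of the algorithm at once. It needs neither the optimality equation of a perturbed model nor a theorem on the loss of greedy policies. One constant of the original statement has to be corrected, and we obtain its optimal value.

*2020 Mathematics Subject Classification.* 90C40, 93E20.

*Key words and phrases.* Markov decision processes, approximate value iteration, averagers, performance bounds.

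## 1. Introduction

When the state space of a discounted Markov decision process is large, the dynamic programming operator $T$ is commonly alternated with an approximation operator $L$. One then needs to know how much reward is lost by the policy that the algorithm returns. Vega-Amaya and López-Borbón [13, Theorems 4.1 and 4.2] answer this question for Borel spaces when $L$ is an averager, a notion going back to Gordon [4]. Iterating $TL$ or $LT$ is then exact value iteration in a perturbed model. They bound (a) the effect of the perturbation on the value of a policy, (b) its effect on the optimal value, and (c) the loss of a greedy policy.

Their proof first establishes the optimality equation and the existence of an optimal policy in each perturbed model. It next compares original and perturbed values, and invokes a greedy-policy loss theorem inside the perturbed model. Part (c) comes from the chain

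$$V^*\;\longrightarrow\;W^*\;\longrightarrow\;W_g\;\longrightarrow\;V_g,$$

where $g$ is the greedy policy, $V$ denotes true values and $W$ perturbed ones. This is the usual route in model approximation, and we know of no shorter proof of these theorems in the literature.

We replace the chain by

$$V^*\;\longrightarrow\;u_{n+1}\;\longrightarrow\;V_g,$$

where $u_{n+1}$ is the computed iterate. Both links come from the inequality that also gives (a). Thus the perturbed optimality equations, the perturbed optimal policies and the greedy-policy loss theorem [13, Lemmas 3.3 and 3.4, Theorem 2.2] are neither quoted nor reproved. Even the convergence of the algorithm is not used. The only result we quote is the textbook theorem for the original model.

The ingredients are classical. Comparing two contracting models [3] by their one-step discrepancy goes back to Whitt [14]; see Ávila Pires and Szepesvári [1] and Bozkurt et al. [2] for later forms. Part (a) is the simulation lemma of Kearns and Singh [6], and the decomposition behind (5) below is its standard proof; see Lobel and Parr [7]. Bounds in terms of successive iterates are due to MacQueen [8] and Porteus [9], and Stachurski [11] gave bounds of this kind for nonexpansive approximation. The splitting in our part (d) is familiar from Singh and Yee [10] and Williams and Baird [15]. Our contribution is to apply the standard decomposition to a true value function and an iterate, which makes the other stages unnecessary, and to determine the sharp constant.

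Sections 2 and 3 describe the model and the algorithms. Section 4 states and proves the bounds. Section 5 contains two examples about the precise form of the statement; the proof does not depend on them. Section 6 has some concluding remarks.

## 2. The discounted reward criterion

Let $M=(X,A,\{A(x)\},R,Q)$ be a Markov control model with Borel state and action spaces. The action sets $A(x)$ are non-empty and compact, and $\mathbb K=\{(x,a):a\in A(x)\}$ is a Borel set. The reward $R$ is measurable on $\mathbb K$ with $|R|\le K$, and $Q$ is a stochastic kernel on $X$ given $\mathbb K$. Fix $\alpha\in(0,1)$ and put $B:=K/(1-\alpha)$.

We write $M_b(X)$ and $C_b(X)$ for the bounded measurable and the bounded continuous functions, with supremum norm $\|\cdot\|$. For a finite signed measure, $\|\lambda\|_{TV}:=\sup_{\|v\|\le1}|\int v\,d\lambda|$. One of the following assumptions is in force throughout.

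**Assumption 1.** The maps $x\mapsto A(x)$ and $R$ are continuous, and so is $(x,a)\mapsto\int u\,dQ(\cdot|x,a)$ for every $u\in C_b(X)$. In this case $C(X):=C_b(X)$.

**Assumption 2.** For every $x\in X$ and $u\in M_b(X)$, the maps $R(x,\cdot)$ and $a\mapsto\int u\,dQ(\cdot|x,a)$ are continuous on $A(x)$. In this case $C(X):=M_b(X)$.

The value of a policy $\pi$, possibly randomized and history-dependent, is $V_\pi(x):=E_x^\pi\sum_k\alpha^kR(x_k,a_k)$, and $V^*:=\sup_\pi V_\pi$. Let $\mathbb F$ be the class of stationary policies, that is, measurable maps $f$ with $f(x)\in A(x)$. Put $R_f(x):=R(x,f(x))$, $Q_f(\cdot|x):=Q(\cdot|x,f(x))$, and

$$T_fu:=R_f+\alpha Q_fu,\qquad Tu(x):=\sup_{a\in A(x)}\Big[R(x,a)+\alpha\int u\,dQ(\cdot|x,a)\Big].$$

Since $V_f=\sum_k\alpha^kQ_f^kR_f$, we have $V_f=T_fV_f$ and $\|V_f\|\le B$. The next result is standard [5, Theorem 2.2, Lemma 2.5 and D.3].

**Theorem 2.1.** *The operator $T$ is an $\alpha$-contraction of $C(X)$ into itself. For every $u\in C(X)$ there is $f\in\mathbb F$ with $T_fu=Tu$. Moreover, $V^*\in C(X)$, $V^*=TV^*$, and $V^*=V_{f^*}$ for some $f^*\in\mathbb F$.*

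## 3. Averagers and perturbed models

**Definition 3.1.** An *averager* is a positive linear operator $L$ on the measurable functions on $X$ such that $L1=1$, and $Lv_n\downarrow0$ whenever $v_n\in M_b(X)$ and $v_n\downarrow0$.

Fix an averager $L$ that maps $C(X)$ into itself. This is automatic under Assumption 2, because positivity and $L1=1$ give $\|Lu\|\le\|u\|$.

The set function $L(D|x):=LI_D(x)$ is a finitely additive probability, and the last condition in the definition makes it countably additive. The formula $Lu(x)=\int u\,dL(\cdot|x)$ holds for simple functions, and hence on $M_b(X)$ by uniform approximation. So $L$ is a transition probability and can be composed with $Q$.

We use one notation for the two perturbed models of [13]:

| Model | $S$ | $S_f$ | reward $r_f$ | transition law $P_f$ |
|---|---|---|---|---|
| $\widehat M$ | $TL$ | $T_fL$ | $R_f$ | $Q_fL$ |
| $\widetilde M$ | $LT$ | $LT_f$ | $LR_f$ | $LQ_f$ |

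In both cases $S$ is an $\alpha$-contraction of $C(X)$ into itself, and

$$S_fu=r_f+\alpha P_fu\quad(u\in M_b(X)),\qquad S_fu\le Su\quad(u\in C(X)).\tag{1}$$

The perturbed value of $f\in\mathbb F$ is $W_f:=\sum_k\alpha^kP_f^kr_f$, so $W_f=S_fW_f$. For $\widetilde M$, the optimal value is $W^*:=\sup_{f\in\mathbb F}W_f$. For $\widehat M$, it is the supremum of the discounted reward over all policies in the model with reward $R$ and transition law $QL$.

The AVI algorithm starts from any $u_0\in C(X)$ and computes

$$u_{n+1}:=Su_n,\qquad d_n:=\|u_{n+1}-u_n\|.\tag{2}$$

A policy $g\in\mathbb F$ is *greedy at step $n$* if $S_gu_n=u_{n+1}$. Such policies exist by Theorem 2.1. In $\widetilde M$, they include every $g$ with $T_gu_n=Tu_n$.

## 4. Bounds for the AVI algorithm

The accuracy of the averager on a class $G\subseteq\mathbb F$ is measured by

$$\delta_R(G):=\sup_{f\in G}\|R_f-r_f\|,\qquad \delta_Q(G):=\sup_{f\in G,\;x\in X}\|Q_f(\cdot|x)-P_f(\cdot|x)\|_{TV},$$

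which we combine into

$$\varepsilon(G):=\delta_R(G)+\frac{\alpha K}{1-\alpha}\,\delta_Q(G).\tag{3}$$

Let $\mathbb F_0\subseteq\mathbb F$ contain an optimal policy $f^*$ for $M$ and, for each $n$, a policy greedy at step $n$. The classes used in [13] have this property. Write $\varepsilon:=\varepsilon(\mathbb F_0)$.

**Theorem 4.1.** *Suppose Assumption 1 or 2 holds and the averager $L$ maps $C(X)$ into itself. Then, in either perturbed model:*

*(a) for every $f\in\mathbb F$,*
$$\|V_f-W_f\|\le\frac{\varepsilon(\{f\})}{1-\alpha};$$

*(b) the optimal values satisfy*
$$\|V^*-W^*\|\le\frac{\varepsilon}{1-\alpha};$$

*(c) if $g\in\mathbb F_0$ is greedy at step $n$, then*
$$\|V^*-V_g\|\le\frac{2\alpha d_n+2\varepsilon}{1-\alpha};$$

*(d) if in addition $T_gu_n=Tu_n$, then*
$$\|V^*-V_g\|\le\frac{2\alpha d_n+2\alpha\varepsilon}{1-\alpha}.$$

**Remark 1.** For $\widehat M$ we have $\delta_R=0$, and (a)–(c) are Theorem 4.1 of [13], now valid under Assumption 2 as well. As in the proof given there, greediness refers to the perturbed model and (b) concerns its optimal value. The counterpart of (b) for the iterates is (7) below; its last term cannot be dropped, as the case where $L$ is the identity shows.

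**Remark 2.** For $\widetilde M$, parts (a) and (b) are Theorem 4.2(a),(b) of [13]. Part (c) of that theorem, whose proof is omitted there, is displayed as

$$\|V^*-V_g\|\le\frac{2\alpha d_{n-1}+\kappa\,\varepsilon}{1-\alpha}\qquad\text{if }T_gu_n=Tu_n,\tag{4}$$

with $\kappa=1$. The argument indicated in [13] gives $\kappa=2$, which is also the factor used in its numerical section. Since $d_n\le\alpha d_{n-1}$, our part (c) gives (4) with $\kappa=2$, and part (d) improves this to $\kappa=2\alpha$. Example 1 shows that $2\alpha$ is optimal. So the version with $\kappa=1$ follows from (d) when $\alpha\le1/2$, and is false for every $\alpha>1/2$.

*Proof of Theorem 4.1.* Let $f\in\mathbb F$ and $u,v\in M_b(X)$ with $\|v\|\le B$. From

$$T_fv-S_fu=(R_f-r_f)+\alpha(Q_f-P_f)v+\alpha P_f(v-u)$$

we get

$$\|T_fv-S_fu\|\le\varepsilon(\{f\})+\alpha\|v-u\|.\tag{5}$$

**(a)** Take $v=V_f$ and $u=W_f$. The left side of (5) is then $\|V_f-W_f\|$, and rearranging gives (a).

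**(c)** Both $v=V_g$ and $v=V^*$ satisfy

$$\|v-u_{n+1}\|\le\varepsilon+\alpha\|v-u_n\|.\tag{6}$$

This follows from (5), because $V_g-u_{n+1}=T_gV_g-S_gu_n$ and, by (1) and Theorem 2.1,

$$T_gV^*-S_gu_n\;\le\;V^*-u_{n+1}\;\le\;T_{f^*}V^*-S_{f^*}u_n.$$

Inserting $\|v-u_n\|\le\|v-u_{n+1}\|+d_n$ in (6) shows that $V_g$ and $V^*$ both lie within $(\alpha d_n+\varepsilon)/(1-\alpha)$ of $u_{n+1}$. This proves (c).

**(d)** Adding $d_n$, we see that both lie within $(d_n+\varepsilon)/(1-\alpha)$ of $u_n$. Since $T$ and $T_g$ are $\alpha$-contractions, (d) follows from

$$V^*-V_g=(TV^*-Tu_n)+(T_gu_n-T_gV_g).$$

**(b)** Part (a) for $f^*$ gives $V^*\le W^*+\varepsilon/(1-\alpha)$. For the reverse inequality, iterate (6):

$$\|V^*-u_n\|\le\frac{\varepsilon}{1-\alpha}+\alpha^n\|V^*-u_0\|.\tag{7}$$

Run any policy of the perturbed model from a state $x$, and let $x_k$ and $\rho_k$ be the state and reward at time $k$. By the definition of $T$ in the case of $\widehat M$, and by (1) in the case of $\widetilde M$,

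$$E[\rho_k+\alpha u_{n-k-1}(x_{k+1})]\le E\,u_{n-k}(x_k),\qquad 0\le k<n.$$

Multiply by $\alpha^k$ and add, to get $E\sum_{k<n}\alpha^k\rho_k\le u_n(x)+\alpha^n\|u_0\|$. The later rewards contribute at most $\alpha^nB$, so $W^*\le u_n+\alpha^n(\|u_0\|+B)$. Combining this with (7) and letting $n\to\infty$ gives $W^*\le V^*+\varepsilon/(1-\alpha)$. $\square$

## 5. Two systems with finitely many states

Both examples are finite, so Assumptions 1 and 2 hold. The first is in the spirit of the state aggregation examples of Tsitsiklis and Van Roy [12].

**Example 1: the constant $2\alpha$ is optimal.** Let $X=\{\pm1,\pm2\}$. The states $\pm2$ are absorbing, with a single action and reward $\pm1$. At $x=\pm1$, the action $a\in\{-1,1\}$ earns $cx-\eta(1+a)$. It leads to state $2x$ with probability $p<1$ and to state $a$ otherwise. We take $c\ge0$, $\eta>0$ and $c+2\eta\le1$, so that $K=1$. Put

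$$e:=c+\alpha pB,\qquad\beta:=\alpha(1-p),$$

and assume $\eta<\beta e$.

Let $L$ replace the values at $\pm1$ by their mean and leave the other two unchanged. Consider $\widetilde M$ with $u_0(\pm1)=0$ and $u_0(\pm2)=\pm B$. For $x=\pm1$,

$$T_fu_0(x)=ex-\eta(1+f(x)).$$

Hence $LTu_0=u_0$ and $d_n=0$ for all $n$. The policy $g$ that always chooses $-1$ is the only greedy policy, and the only optimal one for $\widetilde M$.

In $M$, using the actions $a_0,a_1,\dots$ until absorption from $x=\pm1$ has value

$$ex+\sum_{k\ge0}\beta^k\big[(\beta e-\eta)a_k-\eta\big].$$

So the only optimal stationary policy $f^*$ always chooses $1$, and

$$\|V^*-V_g\|=\frac{2(\beta e-\eta)}{1-\beta}.$$

The class $\mathbb F_0=\{f^*,g\}$ meets all the requirements of [13]. It has $\delta_R=c$ and $\delta_Q=p$, so $\varepsilon=e$. Letting $\eta\downarrow0$, we find that (4) forces

$$\kappa\ge\frac{2\beta(1-\alpha)}{1-\beta}.$$

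The right side equals $2\alpha$ for $p=0$, $c=1/2$, and tends to $2\alpha$ for $c=0$, $p\downarrow0$. Thus in part (d) neither the coefficient of $\delta_R$ nor that of $\delta_Q$ can be lowered. For instance, $\alpha=3/4$, $p=0$, $c=1/2$, $\eta=1/16$ give a loss of $5/2$, while the right side of (4) with $\kappa=1$ is $2$.

**Example 2: the meaning of greediness for $\widehat M$.** Theorem 4.1(c) of [13] would be false if "greedy" were read as $T_gu_n=Tu_n$. Let $X=A(1)=\{0,1,2\}$ and $A(0)=A(2)=\{0\}$. Action $a$ leads to state $a$, and the actions $0,1,2$ earn $0,-1,-0.1$, respectively. Let $f_a$ be the policy that chooses $a$ at state $1$. Take

$$\alpha=0.9,\qquad Lv=(v(0),v(1),v(1)),\qquad u_0=(0,2,0).$$

The only optimal stationary policy in $M$ and in $\widehat M$ is $f_0$. All iterates vanish at $0$ and $2$, so $f_2$ never attains $Tu_n$. Under this reading the class $\{f_0,f_1\}$ would be admissible, and it has $\varepsilon=0$. Since $u_1=(0,1.7,0)$, the bound at $n=0$ would be $5.4$. However, $T_{f_1}u_0=Tu_0$ and $\|V^*-V_{f_1}\|=10$.

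## 6. Concluding remarks

In (5) the error $Q_f-P_f$ acts only on a true value function, whose norm is at most $K/(1-\alpha)$. It never acts on an iterate. This is why the direct comparison loses nothing in the constants and allows an initial function of any size.

The proofs of (c) and (d) involve only the two policies $f^*$ and $g$ and the single step $u_n\mapsto Su_n$. Those bounds therefore hold with $\varepsilon(\{f^*,g\})$ in place of $\varepsilon$, however the function $u_n\in C(X)$ was obtained.

## References

[1] B. Ávila Pires and Cs. Szepesvári, Policy error bounds for model-based reinforcement learning with factored linear models, *Conference on Learning Theory*, 2016, arXiv:1602.06346.

[2] B. Bozkurt, A. Mahajan, A. Nayyar and Y. Ouyang, Model approximation in MDPs with unbounded per-step cost, 2024, arXiv:2402.08813.

[3] E. V. Denardo, Contraction mappings in the theory underlying dynamic programming, *SIAM Review*, 9 (1967), 165–177.

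[4] G. J. Gordon, Stable function approximation in dynamic programming, *Proceedings of the Twelfth International Conference on Machine Learning*, 1995, 261–268.

[5] O. Hernández-Lerma, *Adaptive Markov Control Processes*, Springer-Verlag, New York, 1989.

[6] M. Kearns and S. Singh, Near-optimal reinforcement learning in polynomial time, *Machine Learning*, 49 (2002), 209–232.

[7] S. Lobel and R. Parr, An optimal tightness bound for the simulation lemma, 2024, arXiv:2406.16249.

[8] J. B. MacQueen, A modified dynamic programming method for Markovian decision problems, *Journal of Mathematical Analysis and Applications*, 14 (1966), 38–43.

[9] E. L. Porteus, Some bounds for discounted sequential decision processes, *Management Science*, 18 (1971), 7–11.

[10] S. P. Singh and R. C. Yee, An upper bound on the loss from approximate optimal-value functions, *Machine Learning*, 16 (1994), 227–233.

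[11] J. Stachurski, Continuous state dynamic programming via nonexpansive approximation, *Computational Economics*, 31 (2008), 141–160.

[12] J. N. Tsitsiklis and B. Van Roy, Feature-based methods for large scale dynamic programming, *Machine Learning*, 22 (1996), 59–94.

[13] Ó. Vega-Amaya and J. López-Borbón, A perturbation approach to a class of discounted approximate value iteration algorithms with Borel spaces, *Journal of Dynamics and Games*, 3 (2016), 261–278.

[14] W. Whitt, Approximations of dynamic programs, I, *Mathematics of Operations Research*, 3 (1978), 231–243.

[15] R. J. Williams and L. C. Baird III, Tight performance bounds on greedy policies based on imperfect value functions, *Proceedings of the Tenth Yale Workshop on Adaptive and Learning Systems*, 1994.
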